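\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb,booktabs}

\title{A Universal Compiler for Online Algorithms with Unreliable Guidance}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}

\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Opt}{\mathtt{Opt}}
\newcommand{\PTS}{\mathrm{PTS}}
\providecommand{\A}{}\renewcommand{\A}{\mathcal{A}}
\providecommand{\Ex}{}\renewcommand{\Ex}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
In the model of \emph{online algorithms with unreliable guidance (OAG)} of Dallot, Emek, Gil, Pacut and Schmid, a guide suggests an answer to every request, and an adversary replaces each suggestion with probability $\beta$.
We give an OAG compiler with a guarantee that does not depend on the problem.
It applies to all \emph{metrical games} of bounded diameter, a class that contains $k$-server, weighted and generalized $k$-server, and metrical task systems on general metrics.
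The compiler turns any $R$-competitive algorithm into an anytime-competitive OAG algorithm with consistency $1$, robustness $O(R)$, and ratio $O(1/(1-\beta)^2)$ for every $\beta<1$.
The hidden constants are absolute.
Thus, if one suggestion in a hundred escapes corruption, even generalized $k$-server, whose prediction-free ratio is a tower of height about $k$, becomes $O(1)$-competitive.
We prove that the exponent $2$ is optimal for the class.
For games with at least $1/(1-\beta)$ answers the ratio improves to $\widetilde O(1/(1-\beta))$, which is optimal up to a logarithmic factor.
Finally, if the corruption may react to the algorithm's answers, then a problem-independent ratio exists exactly when $\beta<1/2$.
\end{abstract}

\section{Introduction}

Since the work of Lykouris and Vassilvitskii~\cite{LV}, learning-augmented online algorithms have been judged by their competitive ratio under perfect predictions (\emph{consistency}), under arbitrary predictions (\emph{robustness}), and in between (\emph{smoothness}).
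Dallot, Emek, Gil, Pacut and Schmid~\cite{OAG} recently gave these notions a definition that needs nothing beyond the problem itself.
In their OAG model, each request comes with a \emph{guidance} from the problem's answer space.
It is chosen by a helpful guide with probability $1-\beta$ and by an adversary otherwise.
They also proposed the \emph{drop-or-trust-blindly (DTB)} compiler, which makes a given algorithm adopt the guidance with a fixed probability.
Three issues stand between this framework and a general theory.

\subparagraph*{Problem-specific guarantees.}
The DTB compiler is generic, but each algorithm it produces needs its own analysis.
The two minimization problems analyzed in~\cite{OAG}, caching and uniform metrical task systems, live on uniform metrics, where all mistakes have the same price.
On other metrics, blind trust lets the adversary summon an arbitrarily distant server.

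\subparagraph*{Mistakes that undo progress.}
In a covering problem, or within one phase of a marking algorithm, a good decision stays useful whatever happens next.
This is what makes ratios of order $1/(1-\beta)$ possible there~\cite{GPSS,RIA,OAG}.
In the $k$-server problem, a bad move can cancel a good one, and for $\beta>1/2$ the bad moves are the majority.

\subparagraph*{Answers that say little.}
A guidance for $k$-server is the name of one server.
It does not describe a configuration from which the algorithm could start afresh.
Even receiving two names per request, one of which always belongs to an optimal solution, leaves a ratio of $\Omega(\log k)$~\cite{Mixing}.
Moreover, an OAG algorithm has no access to past guidance, so it cannot simply collect votes.

\medskip
This leads to our question: \emph{can a single compiler turn any constant rate of good guidance into a constant competitive ratio, however hard the problem is without guidance?}

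\subsection{Metrical Games}
We show that it can, for every problem with two properties.
There is a metric on states such that (1) an answer moves the state by no more than it costs, and (2) when two states give the same answer, any difference in cost is covered by a decrease in their distance.
We call such problems \emph{metrical games}; see \autoref{sec:model}.

\subsection{Propose, Then Select}
Our \emph{propose-then-select (PTS)} compiler separates giving an answer from believing in it.
The algorithm serves requests by short greedy excursions from a virtual state, the \emph{anchor}.
Now and then it plays the guidance, which records the suggestion in the answer history but leaves the anchor in place.
These records form a short list of candidate anchors, most of which may be adversarial.
The guide then spends several steps telling the algorithm which candidate to take.
This message is protected by a random key that the algorithm has written into its own earlier answers.
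In the OAG model the guide sees those answers, whereas the corrupted guidance is fixed in advance.

The main difficulty is that all memory and all communication consist of non-greedy answers, whose prices can change arbitrarily from one step to the next.
We use a clock that advances only as fast as such answers are affordable.
We show that every tick of this clock offers progress proportional to its cost, however many requests it contains.

\subsection{Our Technical Contributions}
For a game with $m$ answers and for $\beta<1$, let
\[
F(\beta)=\frac{\log(2\mu)}{\mu\,(1-\beta)^2},\qquad\text{where }\mu=\min\Big\{m,\frac1{1-\beta}\Big\},
\]
and let $F(1)=\infty$.
Logarithms are binary.
Always $F(\beta)=O(1/(1-\beta)^2)$, and $F(\beta)=\frac1{1-\beta}\log\frac2{1-\beta}$ when $m\ge1/(1-\beta)$.

Our main result (\autoref{thm:compiler}) compiles any $R$-competitive algorithm for a metrical game of bounded diameter into an OAG algorithm with consistency $1$ and anytime ratio $O(\min\{F(\beta),R\})$.
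It holds in the formal model of~\cite{OAG} without modification: neither the algorithm nor the guide knows $\beta$, and the algorithm remembers neither past guidance nor past coin tosses.
If an upper bound on $\beta$ is known, the corresponding ratio $O(F)$ needs no additive constant and no bound on the diameter (\autoref{thm:core}).
\autoref{tab:results} lists some consequences.
To our knowledge, these are the first ratios independent of $k$ for server problems on general metrics when a constant fraction of the suggested servers is adversarial.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c}
\toprule
online problem & consistency & smoothness & robustness\\
\hline
$k$-server & $1$ & $O\big(\frac1{1-\beta}\log\frac2{1-\beta}\big)$ & $O(\log^2k)$\\
metrical task systems ($n$ states) & $1$ & $O\big(\frac1{1-\beta}\log\frac2{1-\beta}\big)$ & $O(\log^2n)$\\
weighted and generalized $k$-server & $1$ & $O\big(\frac1{(1-\beta)^2}\big)$ & tower of height $O(k)$\\
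\bottomrule
\end{tabular}
\caption{\label{tab:results}Guarantees on arbitrary bounded metrics, obtained by compiling the algorithms of~\cite{OpenAI,BCLL,Celli}. The first two rows use that $R=O(1/(1-\beta))$ when $m<1/(1-\beta)$. Without guidance, the worst-case ratios are $\Omega(\log^2k)$, $\Omega(\log^2n)$~\cite{BCR}, and a tower of height $k-O(1)$ for generalized $k$-server~\cite{Celli}.}
\end{table}

We then determine the limits of such a compiler.
No bound $O((1-\beta)^{-2+\epsilon})$ holds for all metrical games, and task systems alone require $\Omega(1/(1-\beta))$ (\autoref{thm:lower}).
If the corruption may depend on the answer history, a problem-independent ratio exists for every $\beta<1/2$ and for no $\beta\ge1/2$ (\autoref{thm:reactive}).

\subsection{Limitations}
Our guide uses the freedom that the formal model gives it: part of the time it signals, instead of suggesting an optimal answer.
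For $\beta\ge1/2$ some interaction is unavoidable, since no guide that ignores the algorithm's answers works for the whole class (\autoref{thm:reactive}).
For $\beta<1/4$, plain optimal answers suffice (\autoref{prop:warm}).
Our absolute constants are large, and on uniform metrics the smoothness bounds of~\cite{OAG} are smaller.
The lower bounds concern the class of games and do not settle $k$-server itself.

\section{Model}
\label{sec:model}

\subparagraph{Metrical Games.}
Consider a metric space $(X,d)$ of \emph{states}, an initial state $x_0$, and a finite answer space $\A$ of size $m\ge2$.
Answering request $r$ by $a$ in state $x$ costs $c(x,r,a)\in[0,\infty]$ and leads to a state $x[r,a]$.
Every request has an answer of finite cost, and the cost of a solution is the sum of the costs of its answers.
This request-answer game is \emph{metrical} if, for all $x,y,r,a$,
\begin{align}
d(x,x[r,a])&\le c(x,r,a),\tag{M1}\label{M1}\\
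c(x,r,a)+d(x[r,a],y[r,a])&\le c(y,r,a)+d(x,y).\tag{M2}\label{M2}
\end{align}
By~\eqref{M2}, whether an answer has finite cost does not depend on the state.
The following games are metrical, in each case by the triangle inequality.
\begin{itemize}
\item \emph{Generalized $k$-server.} Server $i$ lives in a metric space $(X_i,d_i)$, and $d=\sum_id_i$. A request names a point $r_i$ in each space, and answer $i$ moves server $i$ to $r_i$. Special cases are $k$-server, weighted $k$-server and caching, where servers may share a point.
\item \emph{Metrical task systems.} Here $\A=X$, $x[r,a]=a$ and $c(x,r,a)=d(x,a)+r(a)$.
\item \emph{Set cover and facility location.} The state is the set of purchased objects, and $d$ is the weight of the symmetric difference. The answer names the object that serves the request.
\item \emph{Overwriting games.} States are bit vectors with the Hamming metric. Each request-answer pair writes prescribed bits into prescribed coordinates and pays for the bits that change.
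\end{itemize}
For a request sequence $\rho=(\rho_1,\dots,\rho_\ell)$ we abbreviate $c_t(x,a)=c(x,\rho_t,a)$, and we write $x[a]$ for $x[\rho_t,a]$ when $t$ is clear.
The optimal cost from $x_0$ is $\Opt(\rho)$.

\subparagraph{The OAG Model.}
We follow~\cite{OAG}.
The answer $\sigma_t$ is a function of $\rho_1,\dots,\rho_t$, the earlier answers, the current guidance $\gamma_t\in\A$, and fresh coin tosses.
The \emph{guide} is a function that maps $\rho$ and $\sigma_1,\dots,\sigma_{t-1}$ to $\gamma^{\mathsf g}_t\in\A$.
The adversary fixes $\rho$ and a corrupted sequence $\gamma^{\mathsf c}\in\A^\ell$.
Independently for each $t$, nature sets $\gamma_t=\gamma^{\mathsf c}_t$ with probability $\beta$, and $\gamma_t=\gamma^{\mathsf g}_t$ otherwise.

\subparagraph{Anytime Competitiveness.}
Fix a time interval $(t^0,t^1]$ and condition on any answer prefix of length $t^0$ that has positive probability.
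Let $\Opt^*$ be the optimal cost of the interval from the state that this prefix reaches.
An algorithm is \emph{anytime $c(\beta)$-competitive} if there is one guide such that, for all $\beta$, $\rho$, $\gamma^{\mathsf c}$, intervals and prefixes, its expected cost on the interval is at most $c(\beta)\Opt^*$ plus a constant.
Its consistency is $c(0)$ and its robustness is $c(1)$.

\subparagraph{The Potential.}
Given $\rho$, fix optimal answers $a^*_1,\dots,a^*_\ell$, with states $y_0=x_0,y_1,\dots,y_\ell$, and define
\[
\Psi_t(x)=d(x,y_t)+\sum_{s>t}c_s(y_{s-1},a^*_s).
\]
The function $\Psi_t$ is nonnegative and $1$-Lipschitz, and $\Psi_0(x_0)=\Opt(\rho)$.
By~\eqref{M1}, $\Psi_t(x)$ is nonincreasing in $t$ for every fixed $x$; we call this \emph{monotonicity}.
By~\eqref{M1} and~\eqref{M2}, respectively,
\begin{equation}\label{eq:pot}
\Psi_t(x[a])\le\Psi_{t-1}(x)+c_t(x,a)\quad\text{for all }a,
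\qquad
\Psi_t(x[a^*_t])\le\Psi_{t-1}(x)-c_t(x,a^*_t).
\end{equation}

\section{Guidance of Known Accuracy}
\label{sec:core}

When corruption is rare, it is enough to make the trust in a guidance inversely proportional to its price.

\begin{proposition}\label{prop:warm}
Let $g$ be the cost of a cheapest answer in the current state $x$.
Play $\gamma_t$ if $c_t(x,\gamma_t)\le2g$.
Otherwise play $\gamma_t$ with probability $2g/c_t(x,\gamma_t)$, and a cheapest answer with the remaining probability.
With the guide $\gamma^{\mathsf g}_t=a^*_t$ and $\beta<1/4$, the expected cost is at most $\frac3{1-4\beta}\Opt(\rho)$.
\end{proposition}
\begin{proof}
For any guidance, the step has expected cost at most $3g$.
By~\eqref{eq:pot}, the potential of the current state drops in expectation by at least $g$ under good guidance, and rises by at most $3g$ under bad guidance.
The expected drop is therefore at least $(1-4\beta)g$, and the total drop is at most $\Opt(\rho)$.
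\end{proof}

For large $\beta$ this drift has the wrong sign.
The algorithm $\PTS_\alpha$ below handles all $\beta\le1-\alpha$, where $\alpha\in\{\frac12,\frac14,\frac18,\dots\}$.
Let $w\ge2$ be the largest power of two with $w\le\min\{m,1/\alpha\}$, and set
\[
n=\frac{2^{30}}{\alpha^2w},\qquad J=32\log w,\qquad B=Jn,\qquad K=2J\log n .
\]

\begin{theorem}\label{thm:core}
In every metrical game there is a guide under which $\PTS_\alpha$ has expected cost at most $2^{16}B\cdot\Opt(\rho)=O\big(\frac{\log w}{\alpha^2w}\big)\Opt(\rho)$, for all $\rho$, all $\gamma^{\mathsf c}$ and all $\beta\le1-\alpha$.
\end{theorem}
\begin{proof}
See \autoref{app:core}.
\end{proof}

We record two facts about the parameters.
First, $n$ is a power of two with $n\ge2^{30}w$, so $16K(K+1)\le2^{12}J\log^3n\le B/2\le B-w$.
Second, by the Gilbert--Varshamov bound, for every $q$ there is a code $E_q:\{0,1\}^q\to\{0,1\}^{8q}$ of minimum distance at least $2q$.
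Taking $q=J/8$, we fix $2w+1\le w^4$ \emph{codewords} of length $J$ at pairwise distance at least $J/4$.

\subparagraph*{Slots.}
The algorithm keeps an \emph{anchor} $z$, initially $x_0$, and divides time into \emph{slots}.
At the first step $t$ of a slot it sets the virtual state $v_t$ to $z$.
At every step, let $e_t$ and $e'_t$ be the cheapest and second cheapest answers at $v_t$, with costs $g_t\le g'_t$.
All ties in this paper are broken by a fixed order.
Let
\[
p_t=\frac{g_t}{4g'_t}\qquad(\text{with }p_t=0\text{ if }g_t=0\text{ or }g'_t=\infty).
\]
The slot is \emph{complete} as soon as its values $p_t$ sum to at least $1/16$.
Until then, $v_{t+1}=v_t[e_t]$, whichever answer is actually given.
The sum of the $p_t$ in a slot is thus less than $5/16$.
The \emph{length} of a slot is $L=\sum_tg_t$, and its \emph{end state} is $v_t[e_t]$ for its last step $t$.
A step with $\sigma_t\ne e_t$ is a \emph{mark}.

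A \emph{block} consists of $B$ consecutive slots with the same anchor; the end of $\rho$ may cut it short.
Its length is the total length of its slots.
The slots of a block depend only on its starting time, its anchor and $\rho$.
There are two kinds of blocks, and the first block is a proposal block.

\subparagraph*{Proposal blocks.}
At step $t$, the algorithm answers $e_t$ with probability $1-p_t$.
With probability $p_t$ it draws a \emph{proposal} $a$, which is $\gamma_t$ or a uniformly random answer according to a fair coin.
If $a\neq e_t$, it \emph{accepts} the proposal with probability $g'_t/c_t(v_t,a)$.
It answers $a$ if it accepts, and $e'_t$ if it does not.
Hence step $t$ is a mark exactly when the $p_t$-coin succeeds, regardless of the guidance.

When the block is complete, its $w$ longest slots are called \emph{heavy}.
They define an ordered list of $2w+1$ \emph{candidates}:
\begin{itemize}
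\item the anchor $z$;
\item the end state of each heavy slot;
\item for each heavy slot, the state $v_t[\sigma_t]$ at its first mark $t$, or $z$ if it has no mark.
\end{itemize}
The first $16K(K+1)$ non-heavy slots are split into $K+1$ \emph{bundles} of $16K$ slots.
Each bundle yields one bit, the parity of its number of marks.
The first bit is denoted by $\xi$, and the other $K$ bits form the \emph{key}.
If $\xi=1$, the next block is a selection block.
If $\xi=0$, the candidates are discarded and another proposal block begins.
In both cases the next block has the same anchor.

\subparagraph*{Selection blocks.}
Fix a surjection $\phi:\A\to\{0,1\}^{\log w}$.
Split the block into $J$ groups of $n$ slots, and index the slots of each group by the field $\mathbb F_n$.
Read the key as $J$ pairs $(\lambda_j,\lambda'_j)\in\mathbb F_n^2$.
The \emph{password} of slot $s$ in group $j$ consists of the first $\log w$ bits of $\lambda_js+\lambda'_j$.
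If $\phi(\gamma_t)$ equals the password of the current slot, the algorithm answers $e'_t$ with probability $p_t$.
In all other cases it answers $e_t$.

Let $Q$ be the sum of the $p_t$ in a group.
The group is read as $1$ if it has at least $Q/w+\alpha Q/4$ marks, and as $0$ otherwise.
When the block is complete, the algorithm finds the codeword nearest to these $J$ bits.
The candidate with the same index becomes the anchor, and a proposal block begins.

Everything that the algorithm carries from one step to the next can be recomputed from the requests and answers.
It is therefore an OAG algorithm.

\subparagraph*{The guide.}
In a proposal block the guide sends $a^*_t$.
In a selection block that will be completed at time $\tau$, it chooses the candidate that minimizes $\Psi_\tau$.
In group $j$, it sends an answer whose $\phi$-value equals the current password if bit $j$ of that candidate's codeword is $1$, and differs from it otherwise.
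In a selection block that will not be completed, it sends anything.

\subparagraph*{Every slot offers progress.}
Call step $t$ \emph{wrong} if $e_t\ne a^*_t$ and $g_t>0$.
Within a slot, let $W$ be the sum of $g_t$ over the wrong steps, and let $W_t$ be the same sum over the wrong steps before $t$.
For a wrong step, put
\[
c^*_t=c_t(v_t,a^*_t),\qquad\theta_t=g_t/c^*_t,\qquad\pi_t=\max\{0,c^*_t-W_t\}.
\]
Since $g'_t\le c^*_t<\infty$, we have $0<\theta_t\le4p_t\le1$.
If $W$ is small, the end state improves on the anchor.
If $W$ is large, correcting one wrong step, sampled at the affordable rate $\theta_t$, gains a constant fraction of $W$.

\begin{lemma}[Slot Lemma]\label{lem:slot}
Consider a slot $(t^0,t^1]$, complete or not, with anchor $z$ and end state $u$. Then
\begin{enumerate}
\item $\Psi_{t^1}(u)\le\Psi_{t^0}(z)-(L-2W)$;
\item $\Psi_t(v_t[a^*_t])\le\Psi_{t^0}(z)-(c^*_t-W_t)$ for every wrong step $t$;
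\item $\sum_{t\text{ wrong}}\theta_t\pi_t\ge3W/8$;
\item $L\le8\Psi_{t^0}(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \autoref{app:slot}.
\end{proof}

\subparagraph*{The guide's choice gets through.}
A proposal block is \emph{regular} if it is completed and $B$ further slots with the same anchor are completed after it.
Given $\rho$, this is determined when the block starts.
In the next two lemmas, we assume $\beta\le1-\alpha$ and condition on the history before a regular proposal block.

\begin{lemma}[Selection Lemma]\label{lem:select}
Condition further on $\xi=1$ and on all coin tosses and answers in the heavy slots, including nature's tosses.
Then the new anchor differs from the guide's choice with probability at most $\delta=2^{-30}/w$.
\end{lemma}
\begin{proof}
See \autoref{app:select}.
\end{proof}

Suppose that the block starts after time $t^0$ and the following block ends at time $\tau$.
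If $\xi=1$ and $z'$ is the new anchor, the block's \emph{gain} is $\Gamma=\Psi_{t^0}(z)-\Psi_\tau(z')$ and its \emph{jump} is $d(z,z')$.
If $\xi=0$, both are $0$.

\begin{lemma}[Progress Lemma]\label{lem:progress}
A regular proposal block of length $S$ has expected gain at least $S/(2^{12}B)$ and expected jump at most $2S$.
\end{lemma}
\begin{proof}
See \autoref{app:progress}.
\end{proof}

Selection blocks produce no candidates, so an adversary would like to put all expensive requests there.
The random bit $\xi$ prevents this.

\section{Guidance of Unknown Accuracy}
\label{sec:compiler}

\begin{theorem}\label{thm:compiler}
Consider a metrical game of diameter at most $D$, where $0<D<\infty$.
Let $\Alg$ be a prediction-free algorithm with expected cost at most $R\cdot\Opt(\rho)+d_0$ for all $\rho$, where $R\ge1$ and $d_0\ge0$.
The PTS compiler turns $\Alg$ into an anytime $c(\beta)$-competitive OAG algorithm with
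\[
c(0)=1\qquad\text{and}\qquad c(\beta)=O\big(\min\{F(\beta),R\}\big)\quad\text{for all }0\le\beta\le1 .
\]
The additive constant is $O(RD+d_0)$. All hidden constants are absolute.
\end{theorem}
\begin{proof}
See \autoref{app:compiler}.
\end{proof}

The input algorithm need not be anytime competitive.

\subparagraph*{Removing wasteful answers.}
Summing~\eqref{M2} over time gives the following fact.
\begin{equation}\label{eq:shift}
\text{Changing the start state changes the cost of an answer sequence by at most }D.
\end{equation}
Call $a$ \emph{wasteful} for $r$ if $c(x_0,r,a)>\min_{a'}c(x_0,r,a')+3D$.
By~\eqref{eq:shift}, replacing a wasteful answer by the minimizer saves more than $D$ at once and loses at most $D$ later.
We may therefore give all wasteful answers infinite cost.
The game remains metrical and no optimum changes.
We let $\Alg$ make these replacements, which preserves its guarantee.
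As it uses no guidance, it can still be implemented without past coin tosses, by sampling each answer conditionally on the earlier ones.
Now, for all states $x,y$ and all answers $a'$,
\begin{equation}\label{eq:flat}
c(x,r,a)\le c(y,r,a')+5D\qquad\text{whenever $a$ has finite cost.}
\end{equation}
Neither $\Alg$ nor $\PTS_\alpha$ ever gives an answer of infinite cost.

\subparagraph*{The algorithm.}
Let $\Delta=\max\{2D,d_0/R\}$.
Split the requests online into \emph{epochs}, each being the shortest run $I$ after the previous epoch with $\Opt(I)>\Delta$.
The last request of an epoch is its \emph{closing request}, and the others form its \emph{body}.
The final epoch may consist of a body alone.

To \emph{trust} means to play $\gamma_t$ if it has finite cost, and a cheapest answer otherwise.
The algorithm trusts on closing requests.
It serves each body by going through \emph{levels} $0,1,2,\dots$.
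A level ends with the step at which the cost paid during that level exceeds its budget.
\begin{itemize}
\item Level $0$ trusts and has budget $2\Delta$.
\item For $j\ge1$, let $B_j$ be the value of $B$ for $\alpha=2^{-j}$, and let $R_j=\min\{B_j,R\}$.
Level $j$ has budget $2^{20}R_j\Delta$.
It plays the answers of a fresh copy of $\PTS_{2^{-j}}$ if $B_j\le R$, and of $\Alg$ otherwise.
The copy acts as if it started at $x_0$.
\end{itemize}
Whenever the algorithm trusts, the guide sends the first answer of an optimal solution for all remaining requests from the actual state.
During a copy of $\PTS_\alpha$, it acts as the guide of \autoref{thm:core} for the requests from the start of the level to the end of the body.
During a copy of $\Alg$, it sends anything.
Epochs and levels are determined by the request and answer histories, as the model requires.

\section{Lower Bounds}
\label{sec:lower}

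The following bounds hold for the ordinary competitive ratio, for any guide, and even for algorithms that know $\beta$ and remember all past guidance.

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$. For all $\beta<1$ sufficiently close to $1$, the following hold.
\begin{enumerate}
\item There is a finite metrical game, with a number of answers depending only on $\epsilon$, in which every OAG algorithm has competitive ratio at least $(1-\beta)^{-2+\epsilon}$.
\item There is a uniform metrical task system with at least $1/(1-\beta)$ states in which every OAG algorithm has competitive ratio $\Omega(1/(1-\beta))$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \autoref{app:lower}.
\end{proof}

\subparagraph*{Few bits per request.}
With constantly many answers and uniformly random corruption, a guidance carries $O((1-\beta)^2)$ bits.
For the first part, we construct a game in which ignorance of a single bit is punished, within $T$ requests, by a cost of $T^{1-\epsilon}$ times the optimum's cost per bit.
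The next lemma turns such a game into a lower bound.

\begin{lemma}[Dilution Lemma]\label{lem:dilute}
Let $\alpha=1-\beta$, and consider a random request sequence made of $M\ge128$ stages of $T$ requests each, where $T\min\{\alpha^2m,\alpha\ln m\}\le1/128$.
Suppose that every prediction-free algorithm, conditioned on any history before a stage, pays at least $C$ in that stage with probability at least $1/4$.
If $\gamma^{\mathsf c}$ is uniformly random, then every OAG algorithm has expected cost at least $MC/16$.
\end{lemma}
\begin{proof}
See \autoref{app:dilute}.
\end{proof}

\section{Reactive Corruption}
\label{sec:reactive}

Call the corruption \emph{reactive} if $\gamma^{\mathsf c}_t$, like $\gamma^{\mathsf g}_t$, may be a function of $\rho$ and $\sigma_1,\dots,\sigma_{t-1}$.
This adversary is stronger than that of~\cite{OAG}, and it can read the key.

\begin{theorem}\label{thm:reactive}
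Under reactive corruption, the following hold.
\begin{enumerate}
\item \autoref{thm:compiler} holds for a variant of the compiler, with $F(\beta)$ replaced by $1/(1-2\beta)^2$ for $\beta<1/2$ and by $\infty$ for $\beta\ge1/2$.
\item For every $N\ge1$ there is a finite metrical game with two answers in which every algorithm, under every guide, has competitive ratio at least $N/4$ for every $\beta\ge1/2$.
\end{enumerate}
The second statement also holds in the original OAG model for guides that ignore the answer history.
\end{theorem}
\begin{proof}
See \autoref{app:reactive}.
\end{proof}

\section{Conclusion}
For metrical games, smoothness in the OAG model can be bounded by a function of $\beta$ alone, and the optimal exponent of $1/(1-\beta)$ in such a bound is $2$.
One compiler attains it together with consistency $1$ and, up to a constant factor, the robustness of any given algorithm.
It remains open whether $k$-server has a ratio independent of $k$ under reactive corruption with $\beta\ge1/2$.
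It is also open whether the compiler extends to problems such as $k$-taxi, where~\eqref{M1} fails.

\appendix

\section{Related Works}

\subsection{Model Comparison}
The OAG model, anytime competitiveness and the goal of a generic compiler are due to Dallot et al.~\cite{OAG}.
The nearest earlier models are $\varepsilon$-accurate predictions~\cite{GPSS}, with ratios $O(\log(1/\varepsilon))$ for caching and $O(1/\varepsilon)$ for a family of covering problems, and randomly infused advice~\cite{RIA}, which treats paging, uniform task systems and set cover.
Error-free advice for $k$-server and task systems is studied in~\cite{EFKR,BKKK}, and advice strings with a bounded number of errors in~\cite{AAK}.

Several of our tools have a history.
Playing an answer with probability inversely proportional to its cost goes back to the Harmonic algorithm~\cite{RS}, and balancing the spending on a prediction against the cheapest option is used for covering in~\cite{GPSS}.
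Defeating an oblivious jammer with a short shared key is classical for arbitrarily varying channels~\cite{BBT,Ahlswede}, as is the symmetrization argument in \autoref{thm:reactive}.
Switching between online algorithms, with growing budgets or at a price bounded by the diameter, appears in~\cite{FRR,BB}.
\autoref{lem:dilute} is in the spirit of information-theoretic advice lower bounds~\cite{Mikkelsen}, and the task system in \autoref{thm:lower} follows the idea of the advice lower bound in~\cite{EFKR}.
The other game in that theorem uses the layer-by-layer local checking of tensor codes, as in~\cite{GRR}.

\subsection{Problem-Specific Related Work}
Learning-augmented algorithms for task systems~\cite{Untrusted,CSW} and $k$-server~\cite{LMS,Chen} bound their cost through the cost of the predicted solution or its distance from an optimal one.
In particular, Chen et al.~\cite{Chen} determine the consistency-robustness trade-off with one predicted server per request, on unbounded metrics and with no additive term in the consistency.
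Since one wrong server can make the predicted solution arbitrarily expensive, these bounds give no ratio independent of $k$ at a fixed $\beta>0$.
Antoniadis et al.~\cite{Mixing} compete with the best dynamic combination of several predictors of entire states.
They also prove the $\Omega(\log k)$ bound for two suggested servers quoted in the introduction.

\section{Proofs for Guidance of Known Accuracy}

We first note two properties of $\PTS_\alpha$.
In either kind of block, for any history and any guidance,
\begin{equation}\label{eq:markcost}
\Ex\big[c_t(v_t,\sigma_t)\cdot\mathbf 1\{t\text{ is a mark}\}\big]\le g_t/2 .
\end{equation}
Indeed, a mark has probability at most $p_t$, and given a mark, an accepted proposal and the answer $e'_t$ each contribute at most $g'_t$ to the expected cost.

Next, condition on the history before a proposal block that will be completed.
Its marks are independent, so the bits of different bundles are independent.
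In a bundle, $\sum_tp_t\ge K$ and each $p_t\le1/4$.
Its bit is $1$ with probability $\frac12\big(1-\prod_t(1-2p_t)\big)$, and the product lies in $[0,e^{-2K}]$.
Since $(1+e^{-2K})^K\le2$, we obtain
\begin{equation}\label{eq:bits}
\tfrac14\le\Pr[\xi=1]\le\tfrac12,\qquad\text{and every key has probability at most }2\cdot2^{-K}.
\end{equation}

\subsection{Proof of \autoref{lem:slot}}
\label{app:slot}
\begin{proof}
Apply~\eqref{eq:pot} along the virtual states.
A wrong step raises the potential by at most $g_t$, and any other step lowers it by at least $g_t$.
This gives the first claim.
It also gives $\Psi_{t-1}(v_t)\le\Psi_{t^0}(z)+W_t$, and one more application of~\eqref{eq:pot} gives the second claim.

For the third claim, let $W'=W_{t^1}$.
The slot is not complete before its last step, so the wrong steps $t<t^1$ have $\sum\theta_t\le1/4$.
They contribute at least $\sum(g_t-\theta_tW')\ge3W'/4$.
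If $t^1$ is not wrong, then $W=W'$ and we are done.
Otherwise $W=W'+g_{t^1}$, and since $\theta_{t^1}\le1$,
\[
\theta_{t^1}\pi_{t^1}\ge\max\{0,g_{t^1}-W'\}\ge\tfrac38(g_{t^1}-W').
\]
The total is at least $\frac34W'+\frac38(g_{t^1}-W')=\frac38W$.

For the last claim, write $\psi=\Psi_{t^0}(z)$.
Potentials are nonnegative, so the first two claims give $L\le\psi+2W$ and $\pi_t\le\psi$.
As $\sum\theta_t\le5/4$, the third claim gives $W\le10\psi/3$.
Hence $L\le23\psi/3\le8\psi$.
\end{proof}

\subsection{Proof of \autoref{lem:select}}
\label{app:select}
\begin{proof}
The conditioning fixes the candidates, the slots of the selection block and the guide's codeword.
Since $\gamma^{\mathsf c}$ is fixed, the answers in the heavy slots are functions of the coin tosses in those slots.
The key is therefore independent of the conditioning.
By~\eqref{eq:bits}, we may assume that it is uniform, at the price of a factor $2$ in the error probability.
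Then different groups are independent, and the passwords within a group are uniform and pairwise independent.

Fix a group. It has $Q\ge n/16=2^{26}/(\alpha^2w)$.
Let $Y_s$ be the number of marks in its slot $s$, and let $Y=\sum_sY_s$.
Each $Y_s$ is a function of the password and the coin tosses of slot $s$, so these variables are pairwise independent.
Given the password, $Y_s$ is a sum of independent indicators with total mean at most $1$.
Hence $\Ex Y_s^2\le2\Ex Y_s$, and so $\operatorname{Var}Y\le2\Ex Y$.
Each corrupted guidance matches the password with probability $1/w$.

If the guide's bit is $0$, then $\Ex Y=\beta Q/w\le Q/w$.
By Chebyshev's inequality, the group is misread with probability at most
\[
\frac{2Q/w}{(\alpha Q/4)^2}=\frac{32}{\alpha^2wQ}.
\]
If the bit is $1$, write $\bar\alpha=1-\beta\ge\alpha$.
Then $\Ex Y=Q(\bar\alpha+\beta/w)\ge Q/w+\bar\alpha Q/2$, which exceeds the threshold by at least $\bar\alpha Q/4$.
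Using $\alpha\le1/w$, the group is misread with probability at most
\[
\frac{2Q(\bar\alpha+1/w)}{(\bar\alpha Q/4)^2}\le\frac{32(\alpha+1/w)}{\alpha^2Q}\le\frac{64}{\alpha^2wQ}.
\]
Both bounds are below $2^{-16}$.
Decoding fails only if at least $J/8$ groups are misread, which has probability at most $2^J(2^{-16})^{J/8}=w^{-32}$.
Finally, $2w^{-32}\le2^{-30}/w$.
\end{proof}

\subsection{Proof of \autoref{lem:progress}}
\label{app:progress}
\begin{proof}
The heavy slots are determined by $\rho$ and the history before the block.
Let $\bar L$ and $\bar W$ be the sums of $L$ and $W$ over them.
As they are the $w$ longest of $B$ slots, $\bar L/w\ge S/B$.

Call a proposal \emph{honest} if it is taken from an uncorrupted guidance, or if it is drawn uniformly and equals $a^*_t$.
In both cases it equals $a_t^*$.
Since $\min\{m,1/\alpha\}<2w$, a proposal is honest with probability
\[
\frac{1-\beta}2+\frac1{2m}\ge\frac1{4w}.
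\]
Using independent auxiliary coins, which affect only the analysis, we disregard some honest proposals so that this probability is exactly $1/(4w)$.

A wrong step in a heavy slot is \emph{lucky} if it is the first mark of its slot and its proposal is honest and accepted.
Step $t$ is lucky with probability
\[
\Pr[\text{no earlier mark in its slot}]\cdot p_t\cdot\frac1{4w}\cdot\frac{g'_t}{c^*_t}
\ \in\ \Big[\frac{15}{16}\cdot\frac{\theta_t}{16w},\ \frac{\theta_t}{16w}\Big].
\]
A heavy slot has at most one lucky step.
It has one with probability at most $\frac54\cdot\frac1{16w}\le\frac1{8w}$, independently of the other slots.
Let $Z$ be the largest $\pi_t$ of a lucky step, or $0$ if there is none.
Summing over the disjoint events that $t$ is the only lucky step, and using the third claim of \autoref{lem:slot}, we get
\[
\Ex Z\ge\frac78\cdot\frac{15}{16}\cdot\frac1{16w}\cdot\frac38\,\bar W\ge\frac{\bar W}{64w}.
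\]
Let $G\ge0$ be the maximum of $Z$ and of the values $L-2W$ of the heavy slots.
Then
\[
\Ex G\ge\max\Big\{\frac{\bar W}{64w},\frac{\bar L-2\bar W}{w}\Big\}\ge\frac{\bar L}{256w},
\]
where we use the first term if $\bar W\ge\bar L/4$ and the second otherwise.
By monotonicity and the first two claims of \autoref{lem:slot}, some candidate $u$ has $\Psi_\tau(u)\le\Psi_{t^0}(z)-G$; if $G=0$, take $u=z$.
The guide's choice therefore satisfies this inequality too.

Let $H$ be $\bar L$ plus the sum of $c_t(v_t,\sigma_t)$ over the marks in heavy slots.
By~\eqref{M1}, every candidate is within distance $H$ of $z$.
By~\eqref{eq:markcost}, $\Ex H\le2\bar L\le2S$, which bounds the expected jump.

If $\xi=1$, then $\Gamma\ge G$ when the guide's choice is adopted, and $\Gamma\ge-H$ in any case.
Both $G$ and $H$ are determined by the coin tosses and answers in the heavy slots, together with the auxiliary coins.
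Moreover, $G$ depends on these coins alone, so it is independent of $\xi$.
\autoref{lem:select} and~\eqref{eq:bits} now give
\[
\Ex\Gamma\ge(1-\delta)\Pr[\xi=1]\,\Ex G-\delta\,\Ex H
\ge\frac{\bar L}{2^{11}w}-\frac{\bar L}{2^{29}w}
\ge\frac{\bar L}{2^{12}w}\ge\frac S{2^{12}B}.\qedhere
\]
\end{proof}

\subsection{Proof of \autoref{thm:core}}
\label{app:core}
\begin{proof}
We first bound the total length $U=\sum_tg_t$, and then the actual cost.

\emph{Proposal blocks.}
Let $\psi=\Psi_\tau(z)$, where $\tau$ is the end of the last completed selection block and $z$ is the anchor it selects.
If there is no such block, take $\tau=0$ and $z=x_0$.
The completed selection blocks are exactly those that follow a regular proposal block with $\xi=1$.
By monotonicity, the gains telescope to $\sum\Gamma\le\Opt(\rho)-\psi$.
By \autoref{lem:progress}, the regular proposal blocks thus have expected total length at most $2^{12}B(\Opt(\rho)-\Ex\psi)$.

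Once an irregular proposal block starts, at most $2B$ slots remain and the anchor never changes again.
By \autoref{lem:slot} and monotonicity, these slots have total length at most $16B\psi$.
So all proposal blocks together have expected length at most $2^{12}B\cdot\Opt(\rho)$.

\emph{Selection blocks.}
Condition on the history before a proposal block that will be completed.
The length of the next block is then fixed, whatever its kind.
By~\eqref{eq:bits}, that block is at least as likely to be a proposal block as a selection block.
Summing over the completed proposal blocks, the expected total length of selection blocks is at most that of proposal blocks.
Hence $\Ex U\le2^{13}B\cdot\Opt(\rho)$.

\emph{Actual cost.}
Let $x_t$ be the actual state after step $t$.
By~\eqref{M2},
\[
c_t(x_{t-1},\sigma_t)+d(x_t,v_t[\sigma_t])\le c_t(v_t,\sigma_t)+d(x_{t-1},v_t).
\]
Since $v_1=x_0$, summing and applying the triangle inequality bounds the total cost by
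\[
\sum_tc_t(v_t,\sigma_t)+\sum_{t<\ell}d(v_t[\sigma_t],v_{t+1})
\ \le\ \sum_t\big(2c_t(v_t,\sigma_t)+g_t\big)+\sum_{t<\ell}d(v_t[e_t],v_{t+1}),
\]
where the inequality uses~\eqref{M1}.
By~\eqref{eq:markcost}, the first sum on the right has expectation at most $4\Ex U$.
A term of the second sum vanishes inside a slot.
At the end of a slot it is at most the slot's length, plus the jump if the anchor changes.
By \autoref{lem:progress}, this sum has expectation at most $3\Ex U$.
The expected cost is therefore at most $7\Ex U\le2^{16}B\cdot\Opt(\rho)$.
\end{proof}

\section{Proofs for Guidance of Unknown Accuracy}

\subsection{Proof of \autoref{thm:compiler}}
\label{app:compiler}
\begin{proof}
\emph{One body.}
A body has optimum at most $\Delta$.
By~\eqref{eq:flat}, each of its steps costs at most $\Delta+5D\le4\Delta$.
So level $0$ always costs at most $6\Delta$, and level $j\ge1$ at most $2^{21}R_j\Delta$.
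When $j$ increases by one, $w$ either stays fixed or doubles from $2^j$ to $2^{j+1}$.
Hence $2B_j\le B_{j+1}\le4B_j$.

Call level $j\ge1$ \emph{adequate} if $B_j>R$ or $2^{-j}\le1-\beta$.
Let $j^*$ be the first adequate level; all later levels are adequate as well.
If $\beta<1$, the least $j\ge1$ with $2^{-j}\le1-\beta$ has $2^{-j}\ge(1-\beta)/2$ and $\mu/2\le w\le2\mu$, so $B_j=O(F(\beta))$.
Therefore $R_{j^*}=O(\min\{F(\beta),R\})$ for all $\beta$.

By~\eqref{eq:shift}, every suffix of a body has optimum at most $3\Delta/2$ from $x_0$.
Condition on any history at the start of an adequate level $j$, and imagine that this level ran to the end of the body.
By \autoref{thm:core} or the guarantee of $\Alg$, together with~\eqref{eq:shift}, its expected cost would be at most $2^{17}R_j\Delta$.
By Markov's inequality, it exceeds its budget with probability at most $1/8$.
The expected cost of a body, given any history before it, is thus at most
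\[
6\Delta+2^{21}\Delta\Big(\sum_{1\le j<j^*}B_j+\sum_{i\ge0}8^{-i}4^iR_{j^*}\Big)=O(R_{j^*}\Delta).
\]
Here we used that the $B_j$ grow geometrically and that $B_j\le R_{j^*}$ for $j<j^*$.

From an arbitrary history inside a body, the rest of the body has expected cost $O(R\Delta)$.
Indeed, the current level costs $O(R\Delta)$, and so do all levels with $B_j\le R$ together.
Each later copy of $\Alg$ costs $O(R\Delta)$ and is the last one with probability at least $7/8$.

\emph{An interval.}
Fix an interval and an answer prefix.
Let $N$ be the number of epochs that lie in the interval together with their closing requests.
By~\eqref{eq:shift}, any solution pays at least $\Delta-D\ge\Delta/2$ on each of them, so $N\Delta\le2\Opt^*$.
The interval meets at most $N+2$ epochs, and only the first can have started before it.
By~\eqref{eq:flat}, the closing requests in the interval cost at most $\Opt^*+5D(N+2)$ in total.
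The expected cost on the interval is therefore at most
\[
\Opt^*+5D(N+2)+(N+2)\cdot O(R_{j^*}\Delta)+O(R\Delta)=O(R_{j^*})\,\Opt^*+O(R\Delta).
\]

\emph{Consistency.}
Let $\beta=0$.
From the start of any epoch, the algorithm follows an optimal continuation as long as it does not leave level $0$.
On any run of requests, an optimal continuation pays at most $D$ more than the optimum of that run from the same state.
Otherwise, by~\eqref{eq:shift}, replacing this part would improve it.
On a body it thus pays at most $\Delta+2D\le2\Delta$, so the algorithm never leaves level $0$ again.

Consequently, after the first epoch that meets the interval, the algorithm pays at most $2D$ more than the interval's optimal solution pays on the same requests.
Within that first epoch, it pays $O(R\Delta)$ in expectation for the body, and at most $5D$ more than the optimal solution for the closing request.
The total is $\Opt^*+O(R\Delta)$.
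Finally, $R\Delta=O(RD+d_0)$.
\end{proof}

\section{Proofs of the Lower Bounds}

In each lower bound we draw the requests and the corruption at random, and repeat a \emph{round} arbitrarily often.
This makes any additive constant negligible.
Averaging then gives a fixed request sequence and a fixed corruption.

\subsection{Proof of \autoref{lem:dilute}}
\label{app:dilute}
\begin{proof}
Let $P$ be the joint law of the requests, the guidance and the answers.
Let $P_0$ be this law when every guidance is uniform and independent.
Under $P$, given all requests and the past, $\gamma_t$ is a mixture of a point mass of weight $\alpha$ and the uniform distribution.
Its Kullback--Leibler divergence from uniform is at most the $\chi^2$-divergence $\alpha^2(m-1)$.
By convexity it is also at most $\alpha\ln m$.
The chain rule gives $\mathrm{KL}(P\|P_0)\le M/128$.

Let $\mathcal E$ be the event that fewer than $M/8$ stages cost at least $C$.
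Under $P_0$ the algorithm is prediction-free, so the Azuma--Hoeffding inequality gives $P_0(\mathcal E)\le e^{-M/32}$.
By the data processing inequality,
\[
P(\mathcal E)\cdot\frac M{32}\le\mathrm{KL}(P\|P_0)+\ln2 .
\]
Thus $P(\mathcal E)\le1/2$, and the expected cost is at least $\frac12\cdot\frac M8\cdot C$.
\end{proof}

\subsection{Proof of \autoref{thm:lower}}
\label{app:lower}
\begin{proof}
Write $\alpha=1-\beta$.

\emph{The game for the first part.}
Fix integers $q\ge16$ and $h\ge1$, and put $N=q^h$ and $\eta=8^{-h}$.
We define an overwriting game whose bits are arranged in layers $0,\dots,h$.
Layer $i$ is indexed by $[8q]^i\times[q]^{h-i}$.
So layer $0$ has $N$ bits, and there are at most $2\cdot8^hN$ bits in total.

For $1\le i\le h$, $u\in[8q]^{i-1}$ and $v\in[q]^{h-i}$, layer $i$ has a \emph{gate} $(u,v)$.
Its inputs are the bits $(u,j,v)$, $j\in[q]$, of layer $i-1$.
Its outputs are the bits $(u,j,v)$, $j\in[8q]$, of layer $i$.
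The gate is \emph{satisfied} if its outputs are the encoding of its inputs under the code $E_q$ of \autoref{sec:core}.
Every assignment of layer $0$ extends to a state that satisfies all gates.

The answer space is $\{0,1\}^q$, and there are two kinds of requests.
If the request is a gate, answer $a$ writes $a$ into its inputs and $E_q(a)$ into its outputs.
If the request is a pair $(s,b)$, with $s$ in layer $0$ and $b\in\{0,1\}$, every answer writes $b$ into $s$.

\emph{Quiet states.}
The \emph{cone} of $s=(s_1,\dots,s_h)$ consists, in each layer $i$, of the bits and gates whose index ends in $(s_{i+1},\dots,s_h)$.
A state is \emph{$(s,b)$-quiet} if bit $s$ equals $b$ and, in every layer, at most an $\eta$ fraction of the cone gates is unsatisfied.
We claim that an $(s,0)$-quiet state and an $(s,1)$-quiet state are at distance at least $N$.

Let $f_i$ be the fraction of cone bits in layer $i$ on which the two states differ, so $f_0=1$.
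The cone gates of layer $i$ correspond one-to-one to the cone bits of layer $i-1$, each gate having its bit as an input.
Their outputs partition the cone bits of layer $i$.
If a gate is satisfied in both states and one of its inputs differs, then at least a quarter of its outputs differ.
Thus $f_i\ge(f_{i-1}-2\eta)/4$, and by induction $f_i\ge8^{-i}$ for $i\le h$.
Layer $h$ has $(8q)^h$ cone bits, so it alone contributes distance at least $N$.

\emph{The requests.}
A round has one stage for each $s$ in layer $0$.
The stage draws a fair bit $b$ and issues $T=(h+1)(8q)^h$ independent requests.
For each request, draw $i\in\{0,\dots,h\}$ uniformly.
Request $(s,b)$ if $i=0$, and a uniformly random cone gate of layer $i$ otherwise.
Offline, one can answer a whole round according to the state that satisfies all gates and has the round's bits in layer $0$.
Every bit then changes at most once, so the optimum pays at most $2\cdot8^h$ per stage on average.

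Consider a prediction-free algorithm at the start of a stage.
By the claim, with probability at least $1/2$ over $b$, its state is at distance at least $N/2$ from all $(s,b)$-quiet states.
Suppose that this happens.
Call a request \emph{counted} if it costs at least $1$, or if an $(s,b)$-quiet state has already been visited in the stage.
In a state that is not quiet, the next request forces a cost of at least $1$ with probability at least $\eta/(h+1)=N/T$.
So the number of counted requests dominates a binomial variable with mean $N$.
By Chebyshev's inequality, it is at least $N/2$ with probability at least $1-4/N\ge1/2$.
In that event the stage costs at least $N/2$, whether or not a quiet state is reached.

Now let $h$ be the largest integer with $(h+1)(8q)^h\le2^{-q-7}\alpha^{-2}$.
\autoref{lem:dilute} applies with $m=2^q$ and $C=N/2$.
The competitive ratio is therefore at least
\[
\frac{N/32}{2\cdot8^h}=\frac{(q/8)^h}{64}=\Big(\frac1\alpha\Big)^{2\frac{\log(q/8)}{\log(8q)}-o(1)}\qquad\text{as }\alpha\to0 .
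\]
Choosing $q$ large in terms of $\epsilon$ proves the first part.

\emph{The second part.}
Let $N=\lfloor1/(128\alpha)\rfloor$, and take the uniform metric on $\{0,1\}^N$.
For small $\alpha$ it has at least $1/\alpha$ states.
A round draws fair bits $b_1,\dots,b_N$ and has $N$ stages of one task each.
Task $i$ costs $0$ in the states that begin with $b_1,\dots,b_i$, and $1$ elsewhere.
The optimum pays at most $1$ per round.
A prediction-free algorithm pays at least $1$ for a task with probability at least $1/2$.
Since $\alpha\ln2^N\le1/128$, \autoref{lem:dilute} applies with $T=C=1$ and gives a ratio of at least $N/16$.
\end{proof}

\section{Proofs for Reactive Corruption}

\subsection{Proof of \autoref{thm:reactive}}
\label{app:reactive}
\begin{proof}
\emph{Upper bound.}
Modify $\PTS_\alpha$ by setting $w=2$, making every password equal to $1$, and reading a group as $1$ if it has at least $Q/2$ marks.
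Then $B=2^{34}/\alpha^2$.
We claim that \autoref{thm:core} holds for this variant under reactive corruption whenever $\alpha\le1-2\beta$.

Only the proof of \autoref{lem:select} used that $\gamma^{\mathsf c}$ is fixed.
The only other use of $\beta$ was that a proposal is honest with probability at least $1/(4w)$, which still holds because $(1-\beta)/2\ge1/4$.
To reprove \autoref{lem:select}, condition on the entire past at the start of the selection block, and toss the $p_t$-coin at every step.

If the guide's bit for a group is $1$, every step whose coin succeeds and whose guidance is uncorrupted is a mark.
The number of such steps has mean $(1-\beta)Q\ge Q/2+\alpha Q/2$.
If the bit is $0$, every mark is a step whose coin succeeds and whose guidance is corrupted.
The number of such steps has mean $\beta Q\le Q/2-\alpha Q/2$.
Each of these counts is a sum of independent indicators that the adversary cannot influence.
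It deviates from its mean by $\alpha Q/2$ or more with probability at most $4/(\alpha^2Q)\le2^{-16}$, independently across groups.
The last step of the proof of \autoref{lem:select} now applies unchanged, which proves the claim.

Use this variant in the compiler, and call level $j$ adequate if $B_j>R$ or $2^{-j}\le1-2\beta$.
The proof of \autoref{thm:compiler} then gives the stated ratio.

\emph{Lower bound.}
Consider the overwriting game with one bit for each $u\in\{0,1\}^N$.
A request is a triple $(u,u',b)$ with $u\ne u'$, and answer $a\in\{0,1\}$ writes $a$ into $u$ and $a\oplus b$ into $u'$.
A round has $N$ stages.
Stage $i$ draws a fair bit $b_i$ and requests $(u,u',b_i)$ for each of the $2^{N-1}$ disjoint pairs $\{u,u'\}$ that differ only in coordinate $i$.
The state that assigns $\bigoplus_ib_iu_i$ to each $u$ agrees with all requests of the round.
So the optimum pays at most $2^N$ per round.

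Let $\gamma^{\mathsf c}_t$ be the opposite of $\gamma^{\mathsf g}_t$ with probability $1/(2\beta)\le1$, and equal to it otherwise, independently for each $t$.
The received guidance is then uniform and independent of the requests.
Hence the state at the start of stage $i$ is independent of $b_i$, and each requested pair has the wrong parity with probability $1/2$.
A stage costs at least $2^{N-2}$ in expectation, which gives the ratio $N/4$.

Once its coins are fixed, this corruption is reactive.
If the guide ignores the answer history, it is a fixed sequence for each $\rho$, as in the original model.
\end{proof}

\end{document}
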